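# The Largest Univariate Model Containing the Normal Family in Which Modes Bound the Number of Mixture Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mode hunting takes $m$ modes of a univariate density as evidence for at least $m$ mixture components. This inference is correct for normal components, but not for general unimodal or log-concave ones. We determine exactly how far the normal family can be enlarged before it fails. Let $\mathcal G$ consist of the laws of $t+\sigma Z+VE$, where $Z$ is standard normal, $E$ is standard exponential, $V$ is an arbitrary real random variable, and the three are independent. Every mixture of $k$ members of $\mathcal G$ has at most $k$ modes, even if each component has its own location, scale and shape. Conversely, every distribution outside $\mathcal G$ can be mixed with finitely many normal distributions so as to give more modes than components. Finite mixtures from $\mathcal G$ are identifiable once components with the same $(t,\sigma)$ are merged. Counting ordered downcrossings gives finite-sample lower confidence bounds for the number of components in this model, and can reveal mixing in a unimodal density.

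*Keywords:* mixture complexity, modality, downcrossings, bell-shaped functions, identifiability.

## 1 Introduction

A sample with several peaks is commonly explained by the presence of several subpopulations. The model behind this explanation is a mixture
$$F=\sum_{i=1}^k p_iF_i,\qquad F_i\in\mathcal S, \tag{1}$$
where the $p_i$ are probability weights and $\mathcal S$ is a class of distributions on the line. The smallest possible $k$ is the *mixture complexity* of $F$. In general only lower confidence bounds for it can be informative, see [7].

The usual nonparametric route to such bounds is to assess the number of modes, see e.g. [9, 11, 18]. This presupposes that $\mathcal S$ is *valid*, by which we mean that for every $k$, each mixture (1) has at most $k$ modes. The normal family with arbitrary means and variances is valid [6], although its multivariate counterpart is not [2]. The unimodal class is not valid [19], and neither is the class of analytic, strongly log-concave densities [17]. Criteria for two-component mixtures from particular families are given in [8], and [13] treats the different problem of bounding the number of modes by a constant.

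Walther [19] drew attention to the validity problem. He proved an upcrossing bound, and with it the mode bound, when all components are translates of one Pólya frequency ($PF_\infty$) density. Referring to a manuscript of his, he identified $PF_\infty$ as the model that underlies mode and bump hunting.

Subpopulations may however differ in scale and shape, as they do in the simulated example of [19], and then $PF_\infty$ gives no protection. Let $a_1,\dots,a_N$ be distinct and positive, and let $\tilde a_j$ be the roots of $\prod(x-a_j)=\epsilon$ for a small $\epsilon>0$. With independent standard exponentials $E,E_j$, the variables $X=\sum a_jE_j$ and $\tilde X=\sum\tilde a_jE_j$ share $N-1$ cumulants, so their densities cross at least $N$ times. Both $X-LE$ and $\tilde X+LE$ have $PF_\infty$ densities, and $L$ times their sum tends to $P(X>x)+P(\tilde X\le x)$ as $L\to\infty$. Thus two $PF_\infty$ components can produce $\lfloor N/2\rfloor$ modes.

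This raises the question of which models extend the normal family and remain valid. The answer is given by the class $\mathcal G$ of laws of
$$t+\sigma Z+VE,\qquad t\in\mathbf R,\ \sigma\ge0. \tag{2}$$
Here $Z$ is standard normal, $E$ is standard exponential, $V$ is any real random variable, and the three are independent. The main result is that

*a class that contains all normal distributions is valid if and only if it is contained in $\mathcal G$.*

Section 2 proves that $\mathcal G$ is valid, as a case of a stronger oscillation bound, and treats identifiability and confidence bounds. Section 3 explains and states the converse. The longer proofs are in section 4.

## 2 Ordered downcrossings for mixtures

By Bernstein's theorem, the laws of $VE$ are those with a density that is completely monotone in $|x|$ on each side of $0$, together with a possible atom at $0$. They and their Gaussian convolutions were studied by Kwaśnicki [14]. The class $\mathcal G$ is infinite-dimensional and affine invariant, and it permits skewness and heavy tails. It contains the normal, exponential, Laplace and Pareto laws, the gamma and Weibull laws with shape at most one, and all of these with added normal noise.

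Let $\varphi_h$ be the $N(0,h^2)$ density, and put $f_h=\varphi_h\star F$ for a finite measure $F$. Write $S(u)$ for the number of sign changes of a function $u$, and $D(u)$ for its number of downcrossings through zero. The *number of modes* of $F$ is $\sup_{h>0}D(f_h')$. For a continuous density vanishing at infinity this is the usual number, with a plateau counted once, because $\varphi_h$ is variation diminishing.

A *threshold* is a finite sum $B(x)=b-\sum_jc_j\theta_je^{\theta_jx}$ with $b,\theta_j\in\mathbf R$ and $c_j\ge0$. Thresholds are nonincreasing, and they include the constants. Write $B\preceq\tilde B$ if $\tilde B-B$ is a nonnegative linear combination of functions $e^{\theta x}$, $\theta\in\mathbf R$. A *ladder of length $m$* for $u$ consists of points $x_1<y_1<\dots<x_m<y_m$ and thresholds $B_1\preceq\dots\preceq B_m$ with
$$u(x_i)>B_i(x_i),\qquad u(y_i)<B_i(y_i),\qquad i=1,\dots,m. \tag{3}$$

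**Theorem 1** *If $F$ is given by (1) with $\mathcal S=\mathcal G$, then for every $h>0$ each ladder for $f_h'$ has length at most $k$. In particular, $F$ has at most $k$ modes.*

The proof inserts the components one at a time into the heat flow, as was done for normal mixtures in [6, 12]. For non-normal components the number of modes is not a suitable quantity for the induction, and the ladders take its place.

**Proof of theorem 1:** For a function $u$ on a lattice of spacing $2\delta$, let $N(u)$ be the supremum of the lengths of ladders with points in that lattice. We need three facts.

(a) $N(0)=0$, because thresholds are nonincreasing.

(b) Define $Tu(x)=\frac12(u(x-\delta)+u(x+\delta))$ on the lattice shifted by $\delta$. Then $N(Tu)\le N(u)$. To see this, take a ladder for $Tu$. As $T$ multiplies $e^{\theta x}$ by $\cosh\theta\delta$, we have $B_i=T\tilde B_i$ for thresholds $\tilde B_1\preceq\dots\preceq\tilde B_m$. Each point can therefore be moved by $\delta$ or $-\delta$ so that (3) holds for $u$ and the $\tilde B_i$. The new points are weakly ordered. If $\tilde x_i=\tilde y_i$, then $u>\tilde B_i>u$ at that point. If $\tilde y_i=\tilde x_{i+1}$, then $u<\tilde B_i\le\tilde B_{i+1}<u$ there. So the order is strict, and we have a ladder for $u$.

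(c) Suppose that $d=-B^-$ to the left of a point $t$ and $d=-B^+$ to its right, with thresholds $B^-\preceq B^+$. Then $N(u+d)\le N(u)+1$. Indeed, from a ladder for $u+d$ delete the pair with $x_i\le t\le y_i$, if there is one. Add $B^-$ to the thresholds of the pairs on the left of $t$, and $B^+$ to the others. The result is a ladder for $u$.

Now suppose that $f_h'$ has a ladder of length $k+1$. The inequalities (3) survive small changes of the points, and small changes of $F$ in the weak topology. So we may take the points to be rational. We may also replace the law of each $V_iE$ by a finite mixture $c_i$ of densities $\frac{ab}{a+b}\min(e^{ax},e^{-bx})$, $a,b>0$. Then $d_i=p_ic_i'(\cdot-t_i)$ is bounded, is continuous except at $t_i$, and has the form required in (c). Moreover $f_h'=\sum_i\varphi_{\tau_i}\star d_i$ with $\tau_i^2=h^2+\sigma_i^2$.

Order the components so that $\tau_1\ge\dots\ge\tau_k$, and put $n_i=\lfloor\tau_i^2/\delta^2\rfloor$. By the central limit theorem, $u_\delta=\sum_iT^{n_i}d_i\to f_h'$ pointwise as $\delta\to0$. Choose a small $\delta$ for which the points of the ladder lie in $2\delta\mathbf Z$. Then $N(u_\delta)\ge k+1$. But $u_\delta$ is built from $0$ by adding $d_1$, applying $T^{n_1-n_2}$, adding $d_2$, and so on, ending with $T^{n_k}$. Hence (a)–(c) give $N(u_\delta)\le k$, a contradiction. Taking all $B_i=0$ gives the statement about modes. □

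Two members of $\mathcal G$ with the same pair $(t,\sigma)$ mix to a single member of $\mathcal G$. This is the only ambiguity in the model.

**Theorem 2** *Let $F$ be given by (1) with $\mathcal S=\mathcal G$, positive weights and distinct pairs $(t_i,\sigma_i)$. Then $F$ determines $k$ and, up to order, the $p_i,t_i,\sigma_i$ and the laws of the $V_i$. In particular, $k$ is the mixture complexity.*

For comparison, the identifiability results in [3, 4] concern components that share one unknown shape. Here each component has its own.

Let $X_1,\dots,X_n$ be iid from $F$, with empirical distribution $F_n$, and put $\epsilon_n=\sqrt{\log(2/\alpha)/(2n)}$. Take any band for which $L_h\le f_h'\le U_h$ holds with probability at least $1-\alpha$, simultaneously over the points and bandwidths considered. One example is $(\varphi_h\star F_n)'\pm\epsilon_n/h^2$, which holds for all $x$ and $h$ by [16] and integration by parts.

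Let $\hat k$ be the largest $m$ for which there are a bandwidth $h$, and points and thresholds ordered as in a ladder, with $L_h(x_i)>B_i(x_i)$ and $U_h(y_i)<B_i(y_i)$ for $i\le m$. Following [7], let $\check k$ be the smallest complexity of a $\mathcal G$-mixture within Kolmogorov distance $\epsilon_n$ of $F_n$.

**Theorem 3** *Let $F$ have finite complexity $k$ with respect to $\mathcal G$. For every $n$,*
$$P_F(\hat k\le k)\ge1-\alpha\quad\text{and}\quad P_F(\check k\le k)\ge1-\alpha .$$
*Almost surely, $\check k\ge k$ for all large $n$.*

As an example, take the unimodal density $f=\frac12\varphi_1+\frac12\varphi_{10}$. The values of $f'$ at $-10,-5,-1,0$ are approximately $0.0012,\ 0.0009,\ 0.12,\ 0$. With $B_1=B_2=0.001$ these points form a ladder of length two, which reveals both components. Counting intervals of concavity would give at least three.

**Remarks:**

1. By theorem 1, every lower confidence bound for the number of modes is also one for the complexity with respect to $\mathcal G$, at the same level.

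2. Exponential tilting preserves $\mathcal G$ whenever the tilt is integrable. Hence, if $\int e^{\theta x}F(dx)<\infty$ in theorem 1, then $f_h'+\theta f_h$ has at most $k-1$ upcrossings through zero. For these $\theta$, the bikernel bound of [19] thus carries over to components of different shapes.

3. We do not claim that $\hat k$ is consistent, nor do we give an efficient algorithm for $\check k$.

## 3 Comparison with other component models

Many familiar laws lie outside $\mathcal G$. In (2) the density is entire if $\sigma>0$, and it is completely monotone on each side of $t$ if $\sigma=0$. This excludes the logistic, Student, lognormal and uniform laws, and the gamma laws with shape greater than one. One might hope to add some of them to the model.

A heuristic example shows what goes wrong. A mixture of $j$ very wide normal densities can imitate a polynomial of degree $2j$. Validity therefore limits the number of crossings between a component $g$ and a polynomial. Take $g(x)=(e^{-x}-e^{-2x})1(x>0)$, whose $n$th derivative changes sign at $n\log2$. The Taylor polynomial $P_n$ of order $n-1$ at this point uses up all the permitted crossings. Near the origin, $P_n-g$ tends to $\min(e^{-x},e^{-2x})$. A normal curve can cross this function four times, whereas one further component may contribute only two crossings. Moreover, that curve is too small at $n\log2$ to disturb the crossings there.

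It turns out that an obstruction of this kind exists for every law outside $\mathcal G$. No smoothness or moment assumption is needed.

**Theorem 4** *Let $F$ be a probability distribution on $\mathbf R$ that is not in $\mathcal G$. Then for some $r\ge0$ there is a mixture of $F$ and $r$ normal distributions that has more than $r+1$ modes.*

Theorems 1 and 4 give the characterization stated in the introduction. In particular, a model containing the normal family is valid as soon as each of its members, used once, is compatible with normal components.

The number $r$ depends on $F$, and the spurious modes may be shallow. Valid classes that omit the normal family need not lie in $\mathcal G$, as the location families in [19] show.

## 4 Appendix

**Proof of theorem 2:** For real $v$ and $\operatorname{Im}s>0$ we have $|1-vs|\ge\operatorname{Im}s/|s|$. So $H_i(s)=\mathbb E(1-sV_i)^{-1}$ is analytic in the upper half-plane and bounded by $|s|/\operatorname{Im}s$. The function $\int e^{sx}F(dx)$ extends from the positive imaginary axis to $\sum_ip_ie^{t_is+\sigma_i^2s^2/2}H_i(s)$.

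Subtracting two representations gives $\sum_je^{t_js+\sigma_j^2s^2/2}R_j(s)=0$, with distinct pairs $(\sigma_j,t_j)$ and with $R_j(s)/s$ bounded on $\operatorname{Im}s\ge1$. Suppose that some $R_j\not\equiv0$, and among these take the lexicographically largest $(\sigma_j,t_j)$. Then $R_j(x+i)=O(e^{-cx})$ as $x\to+\infty$, for some $c>0$. This is impossible, because the logarithm of the modulus of a nonzero bounded analytic function on a half-plane is integrable on the boundary against $dx/(1+x^2)$, see [10, ch. II].

So the two representations have the same pairs and the same functions $p_iH_i$. Letting $s\to0$ along the imaginary axis gives $p_i$, and Stieltjes inversion gives the law of $V_i$. □

We now prepare the proof of theorem 4. Assume that for every $r\ge0$, every mixture of $F$ and $r$ normal laws has at most $r+1$ modes. Fix $h>0$ and put $g=\varphi_h\star F$. This function is positive and real analytic, and it vanishes at $\pm\infty$ together with all its derivatives. Let $\mathcal N_r$ be the set of positive linear combinations of $r$ normal densities with variances greater than $h^2$, with $\mathcal N_0=\{0\}$. The assumption gives
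$$D((g+q)')\le r+1\qquad\text{for }q\in\mathcal N_r. \tag{4}$$

We use Gauss quadrature in the following form, see [1, ch. 1].

**(Q)** For real $\nu_0,\dots,\nu_{2r}$ put $\Delta_j=\det(\nu_{a+b})_{a,b=0}^j$. If $\Delta_0,\dots,\Delta_{r-1}>0$, then there is a function $A(z)=\sum_{i=1}^rw_ie^{\theta_iz}$ with $w_i>0$ and $A^{(j)}(0)=\nu_j$ for $j<2r$. The $w_i,\theta_i$ depend continuously on $\nu_0,\dots,\nu_{2r-1}$, and $A^{(2r)}(0)=\nu_{2r}-\Delta_r/\Delta_{r-1}$. For the standard normal moments, $\Delta_r/\Delta_{r-1}=r!$.

**Lemma 1** *If $q\in\mathcal N_r$ and $P\not\equiv0$ is a polynomial, then $S(g+q-P)\le\deg P+2r+2$.*

**Proof:** First let $P$ have degree $2j$ and leading coefficient $c>0$. If $j\ge1$, put $\Lambda=c(2j)!/(j!\epsilon^{2j})$, so that $P(z/\epsilon)/\Lambda\to j!z^{2j}/(2j)!$ as $\epsilon\to0$. Apply (Q), with $j$ nodes, to the derivatives at $0$ of $e^{z^2/2}(1-P(z/\epsilon)/\Lambda)$. The derivatives of order below $2j$ tend to the normal moments, and $\Delta_j/\Delta_{j-1}\to j!-j!=0$. Hence, uniformly for $|z|\le1$,
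$$e^{-z^2/2}A(z)=1-P(z/\epsilon)/\Lambda+o(1)z^{2j}+O(|z|^{2j+1}).$$
So $q_\epsilon(x)=\Lambda e^{-\epsilon^2x^2/2}A(\epsilon x)$ lies in $\mathcal N_j$ for small $\epsilon$, and $q_\epsilon-\Lambda\to-P$ pointwise. If $j=0$, take $q_\epsilon=0$ and $\Lambda=P$.

The function $g+q-P$ is negative near $\pm\infty$. If it had more than $2(j+r+1)$ sign changes, it would show a pattern $-,+,-,\dots,+,-$ with $j+r+2$ plus signs. So would $g+q+q_\epsilon-\Lambda$ for small $\epsilon$, which contradicts (4).

If $P<0$ near $+\infty$, replace $P$ by $(1-x/Y)P$ with $Y$ large. This retains any given finite alternation of $g+q-P$ that ends with a plus sign, and adds a sign change to its right. The degree also goes up by one. Doing the same at $-\infty$, if necessary, reduces the claim to the first case. □

**Lemma 2** *Let $n\ge1$ and $q\in\mathcal N_r$. Suppose that $(g+q)^{(n)}$ changes sign at $y$, and let $P$ be the Taylor polynomial of $g+q$ of order $n-1$ at $y$. Then $g+q-P$ has at most $2r$ sign changes on $(-\infty,y)$. Furthermore, $S(g^{(n)})=n$ for all $n$, and the sign changes of consecutive derivatives of $g$ interlace.*

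**Proof:** Near $y$ we have $g+q-P\sim c(x-y)^{n-1+2l}$, with $c\ne0$ and $l\ge1$. Adding $\epsilon c(x-y)^{n-1}$ to $P$, with $\epsilon>0$ small, creates a sign change on each side of $y$. Adding successively much smaller multiples of $(x-y)^{n-2},\dots,1$, with alternating signs, creates $n-1$ more between these two. We obtain a polynomial $\tilde P$ of degree at most $n-1$, arbitrarily close to $P$, such that $g+q-\tilde P$ has at least $n+1$ sign changes arbitrarily near $y$. It is nonzero because $P(y)>0$. By lemma 1 there are at most $2r$ sign changes elsewhere, which proves the first claim.

Now let $q=0$, and suppose that $g^{(n-1)}$ has a nonnegative local minimum at $y$. Then $c>0$, and $\tilde P$ has a positive leading coefficient. So $g-\tilde P$ is positive to the right of the $n+1$ sign changes and negative near $+\infty$, which contradicts lemma 1. Thus the local minima of $g^{(n-1)}$ are negative. In the same way its local maxima are positive. Between two sign changes of $g^{(n)}$ there is therefore one of $g^{(n-1)}$. Rolle's theorem and induction complete the proof. □

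Let $y_n$ be the largest sign change of $g^{(n)}$. By lemma 2, $(-1)^ng^{(n)}$ is nonpositive on $[y_{n-1},y_n]$ and nonnegative on $[y_n,\infty)$. We also record the remainder formula for the Taylor polynomial $P$ of order $n-1$ of a function $f$ at $y$:
$$f(x)-P(x)=\int_x^y\frac{(w-x)^{n-1}}{(n-1)!}\,(-1)^nf^{(n)}(w)\,dw. \tag{5}$$

Densities with $S(g^{(n)})=n$ for all $n$ are called bell-shaped. We rely on their description by Kwaśnicki and Simon [15].

**Theorem 5 ([15])** *Let $g$ be a smooth bell-shaped density that vanishes at $\pm\infty$.*

*(1) There are nonzero reals $a_j$, possibly none, with $\sum a_j^2<\infty$, such that $g$ is the density of*
$$t+\sigma Z+VE+\sum_ja_j(E_j-1), \tag{6}$$
*where the $E_j$ are further independent standard exponentials.*

*(2) $y_n=O(n)$. If $\liminf y_n/n=0$, then there is a representation (6) with no positive $a_j$.*

*(3) If there is a representation with no positive $a_j$, and also one with no negative $a_j$, then $g\in\mathcal G$.*

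In the numbering of arXiv:1910.07752, part (1) is corollary 1.9 and part (2) is contained in proposition 1.10. For part (3), consider the function in their exponential representation (1.1), which is determined by $g$ according to remark 1.2(b). By propositions 1.7(c) and 1.8(c), the two representations bound its modulus by one on the two half-lines. Proposition 1.7 then gives $g\in\mathcal G$.

Suppose from now on that $g\notin\mathcal G$. After a reflection, we may assume that every representation (6) has a positive $a_j$. That exponential summand bounds the right tail of $g$ from below. Together with part (2), this gives an $\epsilon>0$ such that for all large $n$ and $x$,
$$\epsilon n\le y_{n-1}<y_n\le n/\epsilon,\qquad g(x)\ge e^{-x/\epsilon}. \tag{7}$$
Below, $c$ and $C$ denote positive constants that do not depend on $n$. Put $\eta_n=\exp(-n^{3/2})$.

**Lemma 3** *For infinitely many $n$, the minimum of $(-1)^ng^{(n)}$ on $[y_{n-1},y_n]$ is less than $-\eta_n$.*

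**Proof:** For infinitely many $n$ we have $g(n^2)\le g(n/\epsilon)/4$. Otherwise $g(n_i/\epsilon)\ge c4^{-i}$ along a doubly exponential sequence $n_{i+1}=\lfloor\epsilon n_i^2\rfloor$, whereas $g(x)=O(1/x)$ by unimodality. For such $n$, if large, $g(y_n+n^2)\le g(y_n)/4$.

Let $Q$ be the Taylor polynomial of $g$ of order $n-2$ at $y_n$. Since $|g^{(n-1)}|$ decreases on $[y_n,\infty)$,
$$|g-Q|\le e_n:=|g^{(n-1)}(y_n)|\,(8n^4)^{n-1}\quad\text{on }[y_n,y_n+8n^4].$$
Markov's inequality for polynomials [5, ch. 5] gives $|Q'|\le(g(y_n)+e_n)/(4n^2)$ on this interval. Comparing the values at $y_n$ and $y_n+n^2$, we find
$$\tfrac34g(y_n)\le2e_n+\tfrac14(g(y_n)+e_n).$$
So $e_n\ge\frac29g(y_n)$, and (7) yields $|g^{(n-1)}(y_n)|\ge e^{-Cn\log n}$. Finally, $|g^{(n-1)}(y_n)|$ is the integral of $-(-1)^ng^{(n)}$ over $[y_{n-1},y_n]$, an interval of length $O(n)$. □

From here on, $n$ runs through a subsequence along which lemma 3 holds and $n/y_n\to\beta\in(0,\infty)$. Let $P_n$ be the Taylor polynomial of $g$ of order $n-1$ at $y_n$, and put
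$$W_n(x)=\frac{P_n(x)-g(x)}{(1-x/y_n)^n}.$$
By (5), $W_n>0$ just to the left of $y_n$. So lemma 2 with $r=0$ gives $W_n\ge0$ on $(-\infty,y_n)$.

The next lemma is in the spirit of Post's inversion formula, which also underlies [15].

**Lemma 4** *There is an integer $j_0\ge1$ such that $\sup|W_n|\le n^{j_0}$ for large $n$. For each $j\ge j_0$, $W_n^{(j)}$ converges uniformly on $\mathbf R$ to a continuous function $\psi_j\not\equiv0$ that vanishes at $\pm\infty$.*

**Proof:** Lemma 2 and theorem 5 also apply to $\varphi_{h/2}\star F$, so $g$ has a representation (6) with $\sigma>0$. The function
$$M(s)=e^{ts+\sigma^2s^2/2}\;\mathbb E\frac1{1-sV}\;\prod_j\frac{e^{-a_js}}{1-a_js}$$
is analytic off the real axis, and $g(x)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}M(s)e^{-sx}ds$.

Let $s=u+i\xi$ with $u\ge0$ and $\xi>0$. A factor of the product with $|a_j|u\le\frac12$ has modulus at most $e^{a_j^2u^2}$. There are at most $4u^2\sum a_j^2$ other factors, each of modulus at most $e^{2a_j^2u^2}(1+u/\xi)$. The expectation is bounded by $1+u/\xi$. Hence, for some $C_0$,
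$$|M(u+i\xi)|\le e^{-\sigma^2\xi^2/2}(2+u/\xi)^{C_0(1+u^2)}. \tag{8}$$

Put $\gamma_n(\lambda)=y_n^n\lambda^{n-1}e^{-y_n\lambda}/(n-1)!$. By (5), the Taylor remainder of $e^{-sx}$ at $y_n$ equals $(1-x/y_n)^n\int_0^s\gamma_n(\lambda)e^{(\lambda-s)x}d\lambda$. Insert this into the inversion formula and differentiate $j$ times. Conjugate symmetry and Fubini's theorem give
$$W_n^{(j)}(x)=-\frac1\pi\operatorname{Re}\int_0^{i\infty}\gamma_n(\lambda)K_j(\lambda,x)\,d\lambda, \tag{9}$$
where
$$K_j(\lambda,x)=\int_0^\infty(-i\xi)^je^{-i\xi x}M(\lambda+i\xi)\,d\xi .$$
For $\lambda=u+i\zeta$ with $\zeta\ge u/n>0$ we have, uniformly in $x$,
$$|K_j(\lambda,x)|\le C_je^{-\sigma^2\zeta^2/2}(2+n)^{C_0(1+u^2)},\qquad|\gamma_n(\lambda)|=\gamma_n(u)\Big(1+\frac{\zeta^2}{u^2}\Big)^{(n-1)/2}.$$
Put $\omega=1+i/n$. By Cauchy's theorem, the path in (9) may be replaced by the segment $\{u\omega:0\le u\le n^{2/3}\}$, followed by the vertical half-line above its endpoint.

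The last factor in $|\gamma_n(\lambda)|$ is at most $2$ on the segment, and for large $n$ it is at most $e^{\sigma^2\zeta^2/4}$ on the half-line. By (7) there is a $u_0>\beta$ with $\gamma_n(u)\le e^{-cnu}$ for $u\ge u_0$. Also $(1+u^2)\log n=o(nu)$ uniformly on $[u_0,n^{2/3}]$. So the part of the path with $u\ge u_0$ is negligible, and uniformly in $x$,
$$W_n^{(j)}(x)=-\frac1\pi\operatorname{Re}\int_0^{u_0}\gamma_n(u)\,\omega^ne^{-iuy_n/n}K_j(u\omega,x)\,du+o(1).$$

Here $\gamma_n$ is a gamma density that concentrates at $\beta$. Choose $j_0>C_0(1+u_0^2)$. The case $j=0$ gives the bound on $W_n$.

For $j\ge j_0$, (8) and dominated convergence show that $K_j(\cdot,x)$ is bounded and continuous on $\{0\le u\le u_0,\ 0\le\zeta\le1\}$, uniformly in $x$. Further, $\omega^ne^{-iuy_n/n}\to e^{i(1-u/\beta)}$ uniformly on $[0,u_0]$. Therefore $W_n^{(j)}\to\psi_j:=-\pi^{-1}\operatorname{Re}K_j(\beta,\cdot)$ uniformly. This limit is the Fourier transform of a nonzero integrable function, so it has the stated properties. □

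**Proof of theorem 4:** We continue under the assumptions above and derive a contradiction to lemma 2.

*Step 1: derivatives that are not moments.* Fix an integer $m\ge4j_0$. By lemma 4, $\psi_{2m}=\psi_{2m-1}'$ is negative somewhere. So for large $n$, $W_n^{(2m)}\le-c$ on a fixed compact interval $J$ of positive length. Let $x_n$ maximize $W_n$ over $J$, and put $v_n=W_n(x_n)$. As $W_n\ge0$ on $J$, $v_n$ is the sup-norm $\|W_n\|_J$.

A finite difference of order $2m$ shows that $v_n\ge c$, and lemma 4 gives $v_n\le n^{j_0}$. The standard interpolation inequality yields
$$\|W_n^{(j)}\|_J\le C\big(\|W_n\|_J+\|W_n^{(2m)}\|_J\big)\le Cv_n,\qquad j\le2m.$$
Define $\ell_n$ by $1/\ell_n=\max_{1\le j\le2m}|W_n^{(j)}(x_n)/v_n|^{1/j}$. Then
$$c\le\ell_n\le Cv_n^{1/(2m)}\le Cn^{1/8}. \tag{10}$$
Along a further subsequence, $\ell_n^jW_n^{(j)}(x_n)/v_n\to\mu_j$ for $j\le2m$, where
$$\mu_0=1,\qquad\max_{1\le j\le2m}|\mu_j|=1,\qquad\mu_{2m}\le0.$$

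The matrix $(\mu_{a+b})_{a,b=0}^m$ is not positive semidefinite. If it were, then $\mu_{2m}=0$. The inequalities $\mu_{2j}^2\le\mu_{2j-2}\mu_{2j+2}$ and $\mu_{2j-1}^2\le\mu_{2j-2}\mu_{2j}$ would then force $\mu_1=\dots=\mu_{2m}=0$.

Let $\nu_j$ be the $j$th derivative at $0$ of $e^{z^2/(2\tau)}\sum_i\mu_iz^i/i!$. As $\tau\to\infty$, $\nu_j\to\mu_j$. As $\tau\to0$, $\tau^{j/2}\nu_j$ tends to the $j$th normal moment, so the Hankel determinants $\Delta_0,\dots,\Delta_m$ of $\nu$ are nonzero polynomials in $1/\tau$. Fix $\tau$ so large that none of them vanishes, $(\nu_{a+b})_{a,b=0}^m$ is not positive semidefinite, and $\tau\ell_n^2>h^2$ for all $n$. Then there is a first index $r$ with $\Delta_r<0$, and $1\le r\le m$.

*Step 2: $r$ normal components give $2r$ crossings near $x_n$.* Define $Y_n$ by $(P_n-g)(x_n+\ell_nz)=\rho_n(z)Y_n(z)$, where
$$\rho_n(z)=(P_n-g)(x_n)\exp\Big(-\frac{n\ell_nz}{y_n-x_n}-\frac{z^2}{2\tau}\Big).$$
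By (7), $(P_n-g)(x_n)$ lies between $cv_n$ and $Cv_n$. We have
$$Y_n(z)=\frac{W_n(x_n+\ell_nz)}{v_n}\;e^{z^2/(2\tau)}\;\Big[\Big(1-\frac{\ell_nz}{y_n-x_n}\Big)^ne^{n\ell_nz/(y_n-x_n)}\Big].$$
Since $\ell_n^2/n\to0$, the bracket tends to $1$ locally uniformly in $\mathbf C$. Hence $Y_n^{(j)}(0)\to\nu_j$ for $j\le2m$. By lemma 4 and (10), the derivative of order $2m+1$ of the first factor is $O(\ell_n^{2m+1}/v_n)=O(n^{1/8})$. So all derivatives of $Y_n$ up to that order are $O(n^{1/8})$ on $[-1,1]$.

Put
$$\kappa=-\frac{\Delta_r}{(2r)!\,\Delta_{r-1}}>0,\qquad\Pi_n(z)=\kappa\prod_{i=1}^{2r}(z-i/n).$$
Apply (Q), with $r$ nodes, to the derivatives of $Y_n+\Pi_n$ at $0$, and call the result $A_n$. Its weights and nodes converge. Both $A_n^{(2r)}(0)$ and $(Y_n+\Pi_n)^{(2r)}(0)$ tend to $\nu_{2r}+(2r)!\kappa$. Thus
$$A_n(z)-Y_n(z)=\Pi_n(z)+o(1)z^{2r}+O(n^{1/8}|z|^{2r+1}).$$

Define $q_n(x_n+\ell_nz)=\rho_n(z)A_n(z)$. This is a positive combination of $r$ normal densities with variance $\tau\ell_n^2$ and means $O(\ell_n^2)$, so $q_n\in\mathcal N_r$. At the points $z_i=(i+\frac12)/n$ the term $\Pi_n$ dominates. Hence for large $n$,
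$$(-1)^i(g+q_n-P_n)(x_n+\ell_nz_i)\ge cn^{-2r},\qquad i=0,\dots,2r. \tag{11}$$

*Step 3: the distant sign change survives.* By (7) and (10), $|q_n|\le\exp(-cn^{7/4})$ at all complex points within distance one of $[y_{n-1},y_n]$. For large $n$, Cauchy's estimate gives $|q_n^{(j)}|<\eta_n$ on that interval for all $j\le n$.

The zeros of the $n$th derivative of a normal density lie within $2\sqrt n$ standard deviations of its mean. Since $\ell_n^2+\ell_n\sqrt n=o(y_n)$, it follows that $(-1)^nq_n^{(n)}(y_n)>0$.

By lemma 3 there is a last point $y'\in[y_{n-1},y_n]$ at which $(-1)^ng^{(n)}=-\eta_n$, and $|g^{(n)}|\le\eta_n$ on $[y',y_n]$. The function $(-1)^n(g+q_n)^{(n)}$ is negative at $y'$ and positive at $y_n$. So it changes sign from $-$ to $+$ at some $\tilde y\in(y',y_n)$.

Let $\tilde P$ be the Taylor polynomial of $g+q_n$ of order $n-1$ at $\tilde y$. Then
$$\tilde P(x)-P_n(x)=\sum_{j<n}q_n^{(j)}(\tilde y)\frac{(x-\tilde y)^j}{j!}-\int_{\tilde y}^{y_n}g^{(n)}(w)\frac{(x-w)^{n-1}}{(n-1)!}\,dw .$$
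For bounded $x$ this has modulus at most $\eta_ne^{Cn}=o(n^{-2r})$. By (11), $g+q_n-\tilde P$ therefore has the signs $+,-,\dots,+$ at $2r+1$ points near $x_n$. By (5) it is negative just to the left of $\tilde y$. It thus has at least $2r+1$ sign changes on $(-\infty,\tilde y)$, which contradicts lemma 2.

*Step 4: removing the smoothing.* We have shown that $\varphi_h\star F\in\mathcal G$ for every $h>0$. Let $(t,\sigma,V)$ represent $\varphi_1\star F$. For $h<1$ we have $\varphi_1\star F=\varphi_{\sqrt{1-h^2}}\star(\varphi_h\star F)$, so the uniqueness in theorem 2 gives $\sigma^2\ge1-h^2$. Hence $\sigma\ge1$. Dividing characteristic functions shows that $F$ is the law of $t+\sqrt{\sigma^2-1}\,Z+VE$, so $F\in\mathcal G$. □

**Proof of theorem 3:** When the band covers, every configuration counted by $\hat k$ is a ladder for some $f_h'$, so $\hat k\le k$ by theorem 1. By [16], the Kolmogorov ball contains $F$ with probability at least $1-\alpha$, and then $\check k\le k$.

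For the last claim, we first note that $\mathcal G$ is weakly closed. The number of modes is lower semicontinuous under weak convergence. By theorem 1, a limit of members of $\mathcal G$, mixed with any $r$ normal laws, therefore has at most $r+1$ modes. By theorem 4 the limit is in $\mathcal G$.

Suppose that $F_n\to F$ uniformly, as happens almost surely, and that $\check k<k$ infinitely often. Then $F$ is a weak limit of mixtures of $k-1$ members of $\mathcal G$. Along a subsequence the weights converge. The components with positive limiting weight are tight, so they converge in $\mathcal G$ along a further subsequence. Thus $F$ has complexity at most $k-1$, a contradiction. □
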